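# Optimum Tree Packing in a Disc: The Noncrossing Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a planar graph with nonnegative edge lengths and any number of noncrossing terminal sets, of any sizes, on its outer face. We prove that the problem of connecting these sets by vertex disjoint, or by edge disjoint, trees of minimum total length has a polynomial time approximation scheme. We also find an exact optimum in polynomial time if every division of the outer boundary into two intervals splits only a bounded number of the terminal sets. This includes every fixed number of noncrossing sets.

## 1 Introduction

A basic task in VLSI routing is to connect sets of terminals, called nets, on the boundary of a planar area by disjoint trees. Robertson and Seymour [13] characterized when vertex disjoint trees exist. Far less is known about making them short. Grötschel, Martin and Weismantel [8] found shortest edge disjoint paths for consecutive terminal pairs on a wheel. They asked whether the wheel can be replaced by a planar graph, whether the order of the terminals can be relaxed, and whether paths can be replaced by Steiner trees. Colin de Verdière and Schrijver [3] later raised the question of shortest vertex disjoint paths with all terminals on the outer face.

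The published algorithms restrict either the number of nets or their order. One net of any size can be connected optimally by the method of Erickson, Monma and Veinott [6]. For terminal pairs on one face, polynomial algorithms are known for three pairs [12], for any fixed number of pairs [5], for parallel pairs (by minimum cost flow), and for consecutive pairs [2]. A recent preprint [17] treats a fixed number of pairs in all undirected graphs.

We address the three questions of [8] together. The graph may be any planar graph, and the number and sizes of the nets are unrestricted. We require that lengths are nonnegative, that the terminals lie on the outer face, and that no two nets cross. For vertex disjoint trees the last condition is necessary for feasibility. For edge disjoint trees, dropping it makes even feasibility $\mathcal{NP}$-complete [15].

Under these assumptions we compute, in time $n^{O(1/\varepsilon)}$, a packing at most $1+\varepsilon$ times as long as a shortest one. Every net is connected and disjointness holds exactly. We compute a shortest packing in time $n^{O(d)}$, where the density $d$ is the largest number of nets split by a division of the boundary into two intervals. Consecutive nets have $d\le 2$, and $k$ nets have $d\le k$. We know of no earlier approximation scheme for an unbounded number of nets, even if all nets are pairs. Theorem 5.4 gives the precise statements.

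The main new tool is Theorem 3.5. It lets a dynamic program combine partial solutions without checking whether they overlap. Overlaps are subtracted formally, and the resulting signed object can be turned into a true packing at no extra cost.

Several ingredients come from earlier work. We describe routings by labels on faces in the spirit of Schrijver [14]. The relaxation in Section 2 and its persistency property belong to Hirai's theory of convexity on trees [9]. Conforti et al. [4] combined homology with integer solutions that ignore bounds in their work on stable sets. Our dynamic program follows a spanning tree of small radius, as is usual in Baker's method [1], and we grow this tree in alternating directions as Thorup [16] does. Lemma 5.1 adapts the decomposition of Klein, Plotkin and Rao [11]; see also [7]. We prove these ingredients in the forms needed.

## 2 A Linear Relaxation

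Let $G=(V,E)$ be a loopless graph drawn without crossings in a closed disc, and put $n:=|V|+|E|$. A *net* is a set of at least two vertices, its *terminals*, on the bounding circle. Nets are *noncrossing* if their convex hulls are pairwise disjoint. Their *density* $d$ is the maximum, over all divisions of the circle into two intervals, of the number of nets meeting both.

**Problem 2.1 (Packing trees with noncrossing nets in a disc)**

*Instance:* A graph $G$ as above, rational lengths $w_e\ge0$ for $e\in E$, and noncrossing nets $N_1,\dots,N_k$.

*Problem:* Find trees $P_1,\dots,P_k$ in $G$ such that

(i) $P_i$ contains $N_i$ for $i=1,\dots,k$,

(ii) the trees are pairwise vertex disjoint,

(iii) their total length is minimum.

Trees satisfying (i) and (ii) form a *packing*, and $\mathrm{opt}$ denotes the minimum length. The edge disjoint version is reduced to this one in Lemma 5.3. Running times omit a factor polynomial in the encoding length of $w$.

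By treating components separately and adding pendant edges of length zero, we may assume that $G$ is connected, that terminals have degree one, and that $G$ meets the circle only in terminals. A *face* is a component of the disc minus $G$. Each arc of the circle between consecutive terminals lies in its own *boundary face*. Two faces are *neighbours* if they are incident with a common vertex. The faces on the two sides of an edge $e$ are $F_e$ and $F'_e$.

The convex hulls of the nets divide the rest of the disc into *regions*. Let $T$ be the tree with a *white* node for each net and a *black* node for each region, in which a net is adjacent to the regions it touches. Write $\operatorname{dist}$ for distance in $T$. A *branch* at a node $t$ is a component of $T-t$. The neighbours of $t$ are called the *directions* at $t$.

The distance between the regions of two arcs is twice the number of nets separating these arcs. All leaves are black, so $T$ has diameter $2d$. Going counterclockwise around the circle gives a closed walk that traverses every edge of $T$ once each way. It enters every branch at $t$ exactly once, and so defines a cyclic order of the directions at $t$.

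A *labelling* is a map $f$ from the faces to the nodes of $T$ that sends each boundary face to the region of its arc and sends neighbours to nodes at distance at most 2. It is *black* if all its values are black. Put
$$W(f):=\sum_{e\in E}w_e\operatorname{dist}(f(F_e),f(F'_e)).$$

**Lemma 2.2** *A packing of length $\lambda$ yields a black labelling $f$ with $W(f)\le2\lambda$. From a black labelling $f$ one can compute in polynomial time a packing of length at most $W(f)/2$.*

**Proof.** A packing contains no cycle, so every face can be joined to some arc by a curve avoiding the trees. Label the face by the region of this arc, using its own arc for a boundary face. The arcs chosen for two neighbours are joined by a curve meeting at most one tree, so at most one net separates them. For the two sides of an unused edge the curve can be chosen to meet no tree. This proves the first claim.

Now let $f$ be black. Let $E_i$ consist of the edges whose two faces are labelled by different neighbours of $N_i$. The total length of these sets is $W(f)/2$. The labels around a vertex are either all equal or have a unique common neighbour. Hence the sets $E_i$ are vertex disjoint.

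Fix a branch at $N_i$. The edges with exactly one side labelled in this branch belong to $E_i$. They form a subgraph whose only vertices of odd degree are the two consecutive terminals of $N_i$ that delimit the branch. These terminals are therefore connected in $E_i$. Thus $E_i$ contains a tree connecting $N_i$. ∎

Consider the following linear program, with a variable $\ell_{FF'}\in[0,2]$ for every pair of neighbours and with $\ell_{FF}=0$.

(LP) Minimize $\sum_e w_e\ell_{F_eF'_e}$ such that every sequence of neighbouring faces joining two boundary faces has $\ell$-length at least the distance between their regions.

Using shortest path potentials, (LP) can be written in polynomial size.

**Lemma 2.3** *A labelling exists if and only if (LP) is feasible. In that case the minimum of $W$ equals the value of (LP), and a minimizer can be found in polynomial time.*

**Proof.** The distances between labels give a feasible $\ell$ of the same value.

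Conversely, let $\ell$ be feasible, and regard $T$ as a metric tree with unit edges. Place the boundary faces at their regions. Place the other faces one at a time so that distances in $T$ never exceed shortest $\ell$-distances. Each new face has to lie in a family of balls. These meet pairwise by the triangle inequality, so they have a common point by the Helly property of subtrees.

Choose $\vartheta\in(0,1)$ uniformly and cut each edge of $T$ at distance $\vartheta$ from its black end. Almost surely no face lies on a cut point. Move each face to the node in its piece. The new distance between two faces is the number of cut points between them, and its expectation is the old distance. Along a path the gaps between cut points alternate between $2\vartheta$ and $2-2\vartheta$, so distances at most 2 remain at most 2. We obtain a labelling, and we take the best of the polynomially many outcomes. ∎

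From now on we assume that (LP) is feasible and fix a labelling $g$ minimizing $W$.

**Lemma 2.4** *For every black labelling $f$ there is a black labelling $f'$ with $W(f')\le W(f)$ and $\operatorname{dist}(f'(F),g(F))\le1$ for all faces $F$.*

**Proof.** For any labelling $f$, let $\mu(F)$ be the midpoint between $f(F)$ and $g(F)$ in the metric tree. Moving one end of a path moves its midpoint at most half as far. Hence
$$2\operatorname{dist}(\mu(F),\mu(F'))\le \operatorname{dist}(f(F),f(F'))+\operatorname{dist}(g(F),g(F')).$$
Each $\mu(F)$ is a node or the middle of an edge. Round the middles of edges to their black ends to get $f^\bullet$, and to their white ends to get $f^\circ$.

For any two faces the two rounded distances sum to $2\operatorname{dist}(\mu(F),\mu(F'))$. For neighbours each is at most 2. Indeed, if exactly one point is rounded, the distance was at most $3/2$. If both are rounded, the new distance is even and at most 3. So $f^\bullet$ and $f^\circ$ are labellings with $W(f^\bullet)+W(f^\circ)\le W(f)+W(g)$. Minimality of $g$ gives $W(f^\bullet)\le W(f)$.

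Starting from a black labelling, repeat the step $f\mapsto f^\bullet$. The label of $F$ ends at $g(F)$ if this node is black, and at a neighbour of $g(F)$ otherwise. ∎

## 3 Assignments and Signed Assignments

By Lemma 2.4 it remains to choose a direction at every face with a white label. We first express these choices on a triangulation. We then show that certain negative combinations of them do no harm.

Let $H$ be the barycentric subdivision of $G$ in the disc. Its vertices, called *cells*, are the vertices, edges and faces of $G$. Each triangle joins a vertex, an edge and a face. We place the cell of a boundary face on its arc, so that the circle becomes a cycle of $H$, the *rim*. Thus $H$ is a triangulated disc, possibly with parallel edges, with $\nu=O(n)$ cells. The two edges of $H$ joining $e$ to $F_e$ and $F'_e$ get weight $w_e$. All others get weight zero.

We extend $g$ to all cells. A vertex receives a node within distance 1 of the labels of all its faces; for a terminal this is its net. An edge receives the middle node if the labels of its faces have distance 2, and either label otherwise. Adjacent cells now have equal or adjacent values, and
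$$\sum_{uv\in E(H)}w_{uv}\operatorname{dist}(g(u),g(v))=W(g).\tag{1}$$
We may also assume:

(2) *For every branch of $T$, each component of the subgraph of $H$ induced by the cells with values in that branch contains a rim cell.*

Indeed, if a component violates (2) for a branch at $t$, all cells adjacent to it have value $t$. Give the whole component the value $t$. The set of edges whose ends have different values shrinks strictly. The restriction to faces is still a labelling, and the left side of (1) is always at least its $W$-value. By minimality, it is still optimal and (1) still holds.

We call $g(u)$ the *base* of $u$, and we call $u$ white or black according to its base. An edge of $H$ is *level* if its ends have the same base. It is a *contact* if it joins a white face of $G$ to a black vertex of $G$ whose base is not a leaf.

A *pointer* for $u$ is a direction $\varphi(u)$ at $g(u)$. We say that $u$ *points to* an adjacent cell $v$ if $\varphi(u)=g(v)$. An *assignment* $\varphi$ gives every cell a pointer such that

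- on every contact at least one end points to the other, and
- every rim cell points to its counterclockwise successor.

Let $\bar\varphi(u):=\varphi(u)$ for white cells and $\bar\varphi(u):=g(u)$ for black cells. An edge $uv$ is *paid* if $\bar\varphi(u)\ne\bar\varphi(v)$. The *cost* $c(\varphi)$ is the weight of the paid edges. The pointers of rim cells affect neither contacts nor cost.

For a leaf $\omega$ of $T$, let $\varphi_\omega$ give every cell the direction towards $\omega$. Cells with base $\omega$ receive their only possible pointer. Under $\varphi_\omega$, the ends of a level edge have equal pointers, and on every contact *exactly* one end points to the other.

**Lemma 3.1** *An assignment $\varphi$ yields in polynomial time a packing of length at most $c(\varphi)$. The minimum cost of an assignment is $\mathrm{opt}$. After correction on the rim, $\varphi_\omega$ is an assignment of cost at most $W(g)\le2\,\mathrm{opt}$.*

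**Proof.** The values of $\bar\varphi$ on the faces at a vertex $v$ are all adjacent to $g(v)$ if $v$ is white, and to $\varphi(v)$ if $v$ is black. So they form a black labelling with $W(\bar\varphi)\le2c(\varphi)$, and Lemma 2.2 applies. No level edge is paid under $\varphi_\omega$, so the last claim follows from (1) and Lemma 2.2.

By Lemmas 2.2 and 2.4 there is a black labelling $f$ within distance 1 of $g$ with $W(f)=2\,\mathrm{opt}$. Put $\varphi(F):=f(F)$ on white faces. At a black vertex $v$, the white faces that do not point to $v$ have a common base, since otherwise two labels would have distance 4. Give $v$ this base as its pointer, if there are such faces.

If $w_e>0$, then (1) places $g(e)$ on the path between $g(F_e)$ and $g(F'_e)$. For white $e$, put $\varphi(e):=f(F_e)$. For black $e$, one of $f(F_e),f(F'_e)$ equals $g(e)$, since otherwise their distance would be 4. Completing the pointers gives an assignment of cost $W(f)/2$. ∎

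A *class* of $\varphi$ is a maximal connected set of cells with the same base and pointer. It is *anchored* if one of its cells points to an adjacent cell. An assignment is *clean* if all its classes are anchored.

**Lemma 3.2** *From an assignment $\varphi$ one can compute in polynomial time a clean assignment $\psi$ with $c(\psi)\le c(\varphi)$ that is constant on every class of $\varphi$ and agrees with $\varphi$ on the anchored classes.*

**Proof.** Let $Q$ be an unanchored class. It contains no rim cell, and no contact relies on its pointer. If $Q$ is white, every edge leaving it is paid. If it is black, its pointer does not affect the cost. We may therefore change its pointer freely.

Take a cell $u\notin Q$ adjacent to $Q$. Give $Q$ the pointer of $u$ if their bases agree, and the pointer $g(u)$ otherwise. The number of unanchored classes decreases, and we repeat. ∎

A *marked* edge, path or triangle carries a pointer at each of its cells. The *direction of a marked cell $u$ at a node $t$* is its pointer if $g(u)=t$, and the direction from $t$ towards $g(u)$ otherwise. Along the rim, with its prescribed pointers, the directions at $t$ run once through their cyclic order.

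A marked triangle is *proper* if it satisfies two conditions:

- its contacts obey the rule for assignments, and
- whenever its corners have three different directions at some node $t$, their counterclockwise order is the cyclic order at $t$.

It is *flat* if it is marked by some $\varphi_\omega$. The bases of a triangle lie on one edge of $T$. Hence a flat triangle has at most two directions at every node, and it is proper.

**Lemma 3.3** *All triangles marked by a clean assignment are proper.*

**Proof.** Fix $t$. By anchoring and (2), a cell with direction $a$ at $t$ is joined to the rim by a path of cells with direction $a$. For three corners with different directions these paths are disjoint. By planarity they reach the rim in the cyclic order of the corners. ∎

A *2-chain* is a formal integer combination of marked triangles, oriented counterclockwise. A *1-chain* is such a combination of marked oriented edges, where reversal changes the sign. The boundary operator $\partial$ retains the pointers. Let $R$ be the counterclockwise rim with its prescribed pointers. If $[\varphi]$ denotes the sum of all triangles marked by an assignment $\varphi$, then $\partial[\varphi]=R$.

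A *signed assignment* is a 2-chain $y$ of proper triangles with $\partial y=R$ in which **only flat triangles may have negative coefficients**. A marked triangle costs half the weight of its paid sides, and we extend $c$ linearly. For clean $\varphi$, the chain $[\varphi]$ is a signed assignment of cost $c(\varphi)$.

Let $y$ be a signed assignment. Restricting its terms on a triangle to one side gives an integer combination of markings of that side. Since $\partial y=R$, both triangles at an inner edge give the same combination, and a rim edge gets just its prescribed marking. Consequently the coefficients on every triangle sum to 1, and all triangles at a cell induce the same combination of pointers there.

For a function $\kappa$ on ordered pairs of directions at $t$, let $\langle\kappa,uv\rangle$ be its value on the directions of $u$ and $v$, summed over the markings of $uv$ with their coefficients. We extend this additively to oriented paths. We write $x_t(uv)$ for the case that $\kappa$ is the indicator of unequal directions. Flat triangles have equal pointers on level edges, so $x_t\ge0$ on level edges. On other edges $x_t$ may be negative.

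**Lemma 3.4** *Let $\gamma$ be a path in $H$ whose inner cells have base $t$ and whose ends have as bases two different neighbours $a,b$ of $t$. Then $x_t(\gamma)\ge1$.*

**Proof.** Orient $\gamma$ from $a$ to $b$. Put $h(a)=-1$, $h(b)=1$, $\kappa(a,b)=1$ and $\kappa(b,a)=-1$, and let $h$ and $\kappa$ vanish otherwise. The number $h(q)-h(p)-\kappa(p,q)$ is at most the indicator of $p\ne q$, with equality if $p=q$, $p=a$ or $q=b$. So equality holds on the first and last edge of $\gamma$. On the other edges, markings with $p\ne q$ have nonnegative coefficients. Summation gives
$$x_t(\gamma)\ge2-\langle\kappa,\gamma\rangle .$$
It remains to prove $\langle\kappa,\gamma\rangle\le1$.

Using (2), extend $\gamma$ to a path between two rim cells, through cells with bases in the branches of $a$ and $b$. The function $\kappa$ vanishes on the new edges. Let $\Gamma$ be the counterclockwise rim path from the end of this path back to its start. Together they bound a set $Z$ of triangles.

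Divide the directions at $t$ into three cyclic intervals: $\{a\}$, the set $A$ of directions after $a$ up to and including $b$, and the remaining set $B$. Put $\kappa'(a,q)=1$ and $\kappa'(q,a)=-1$ for $q\in A$, and let $\kappa'$ vanish otherwise. Write $\kappa(\Delta)$ and $\kappa'(\Delta)$ for the sums around a proper marked triangle $\Delta$.

We have $\kappa'(\Delta)=0$ unless $\Delta$ meets all three intervals, in which case properness gives $\kappa'(\Delta)=1$. We have $\kappa(\Delta)>0$ only if the directions of $\Delta$ are $a,b,q$ in counterclockwise order with $q\ne a,b$. Then $q\in B$ and $\kappa(\Delta)=\kappa'(\Delta)=1$. Thus $\max\{0,\kappa(\Delta)\}\le\kappa'(\Delta)$, and both sums vanish on flat triangles. Therefore
$$\langle\kappa,\gamma\rangle+\langle\kappa,\Gamma\rangle=\sum_{\Delta\text{ in }Z}y_\Delta\,\kappa(\Delta)\le\sum_{\Delta}y_\Delta\,\kappa'(\Delta)=\langle\kappa',R\rangle .$$
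If $B\ne\emptyset$, then $\langle\kappa,\Gamma\rangle=0$ and $\langle\kappa',R\rangle=1$. If $B=\emptyset$, these numbers are $-1$ and $0$. In both cases $\langle\kappa,\gamma\rangle\le1$. ∎

**Theorem 3.5** *From a signed assignment $y$ one can compute in polynomial time an assignment $\varphi$ with $c(\varphi)\le c(y)$.*

**Proof.** If an edge $uv$ has an end with white base $t$, write $x(uv):=x_t(uv)$. Then $c(y)=\sum w_{uv}x(uv)$, summed over these edges.

*Pointers of white cells.* Let $u$ have white base $t$, and let $a$ be a direction at $t$. Let $\delta_a(u)$ be the least $x$-length of a path that starts at a cell with base $a$ and then runs through cells with base $t$ to $u$. It is $\infty$ if there is no such path. Only the first edge can be negative, so these are ordinary shortest path computations.

Lemma 3.4 gives $\delta_a(u)+\delta_b(u)\ge1$ for $a\ne b$. Hence at most one direction $a$ has $\delta_a(u)\le0$. If there is one, we call $u$ *forced to $a$* and put $\varphi(u):=a$ and $\eta(u):=-\delta_a(u)$. Otherwise we put $\eta(u):=0$ and give $u$ a default pointer depending only on $t$. By integrality,
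$$\delta_a(u)=-\eta(u)\ \text{ if $u$ is forced to $a$},\qquad \delta_a(u)\ge1+\eta(u)\ \text{ otherwise.}\tag{3}$$

*Contacts.* Let $Fv$ and $F'v$ be contacts at a vertex $v$ with base $a$, where $g(F)\ne g(F')$. On a contact of a proper triangle at most one end fails to point to the other, and in a flat triangle exactly one does. Thus $x(Fv)+x_a(Fv)\le1$, and likewise for $F'$. Lemma 3.4 gives $x_a(Fv)+x_a(F'v)\ge1$. It follows that
$$\delta_a(F)+\delta_a(F')\le x(Fv)+x(F'v)\le1 .$$
With (3) this shows:

(4) *If $F$ is not forced to $a$, then $F'$ is forced to $a$ and $\eta(F')\ge\eta(F)$.*

So the white faces at $v$ that do not point to $v$ have a common base, which we take as the pointer of $v$. Pointers still undefined are chosen arbitrarily. The rim is corrected at the very end, which does not change the cost.

*Comparison with $g$.* For $j\ge1$, obtain $g_j$ from $g$ by moving every white cell $u$ with $\eta(u)\ge j$ to the node $\varphi(u)$. We check at each vertex $v$ that $g_j$ is a labelling of the faces.

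If $g(v)$ is white, all new labels at $v$ are within distance 1 of $g(v)$. If $g(v)$ is a leaf, they are within distance 1 of its neighbour. In the remaining case they are within distance 1 of $g(v)$, unless some face $F$ moves away from $g(v)$. Then, by (4), all white faces at $v$ with other bases move to $g(v)$, and all new labels are within distance 1 of $g(F)$.

Hence $W(g_j)\ge W(g)$. Put
$$\zeta(uv):=\sum_{j\ge1}\big(\operatorname{dist}(g_j(u),g_j(v))-\operatorname{dist}(g(u),g(v))\big).$$
The triangle inequality and (1) give $\sum w_{uv}\zeta(uv)\ge0$. Edges with two black ends are unpaid and have $\zeta=0$. For the other edges we show that $x\ge\zeta$, and that $x\ge\zeta+1$ if the edge is paid. Up to symmetry, the cases are as follows.

- The cell $v$ has black base $a$ and $u$ is forced to $a$. The edge is unpaid, and $x\ge\delta_a(u)=-\eta(u)=\zeta$.
- The cell $v$ has black base $a$ and $u$ is not forced to $a$. Then $x\ge\delta_a(u)\ge1+\eta(u)=1+\zeta$.
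- Both cells are white and neither is forced. The edge is unpaid, and $x\ge0=\zeta$.
- Both are forced to $a$. The edge is unpaid, and $x\ge|\delta_a(u)-\delta_a(v)|=\zeta$.
- Both are white, $u$ is forced to $a$, and $v$ is not forced to $a$. Then $x\ge\delta_a(v)-\delta_a(u)\ge1+\eta(u)+\eta(v)=1+\zeta$.

Multiplying by the weights and summing gives $c(y)\ge c(\varphi)$. ∎

## 4 A Polynomial Time Algorithm for Bounded Density

Fix a spanning tree $S$ of $H$ and a current assignment $\varphi$. A *segment* is an oriented marked path of one of three kinds:

- a single edge with any pointers,
- a rim path with the prescribed pointers,
- a path of $S$ marked by $\varphi$ or by some $\varphi_\omega$.

There are $O(n^3)$ segments. Two 1-chains are *equivalent* if their difference is the boundary of a 2-chain of flat triangles. Testing this, and finding such a *flat filling*, means solving a linear system of polynomial size over the integers. This takes polynomial time [10].

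Every path marked by $\varphi_\omega$ is equivalent to a segment. Indeed, its difference from the path of $S$ with the same ends bounds an integer combination of triangles of the disc, and we mark all of them by $\varphi_\omega$.

An assignment $\psi$ has *radius at most $L$*, relative to $\varphi$, if $H$ has a rooted spanning tree in which every path from the root, marked by $\psi$, is equivalent to a sum of at most $L$ segments. The algorithm does not need to know this tree.

**Theorem 4.1** *Given $\varphi$ and $L\ge1$, one can compute in time $n^{O(L)}$ an assignment that costs no more than $\varphi$ and no more than any clean assignment of radius at most $L$.*

**Proof.** Let $\mathcal C$ be the set of sums of at most $2L+4$ segments. It has $n^{O(L)}$ elements and contains $R$. For each $C\in\mathcal C$ we store the cheapest 2-chain $y(C)$ with boundary $C$ found so far. We start with the zero chain and with the single proper triangles.

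In one round we consider all $C,C_1,C_2\in\mathcal C$ such that $y(C_1)$ and $y(C_2)$ were stored at the start of the round and $C-C_1-C_2$ has a flat filling $z$. We offer $y(C_1)+y(C_2)+z$ for the entry $C$, always using the same $z$ for the same difference. We perform $6\nu$ rounds, so all coefficients have polynomial encoding length.

A stored chain $y(R)$ is a signed assignment. We round it by Theorem 3.5 and return the result or $\varphi$, whichever is cheaper. If nothing is stored for $R$, we return $\varphi$.

Let $\psi$ be clean and have radius at most $L$, witnessed by a tree $S'$. Mark all edges and triangles by $\psi$. For each cell $u$, let $\sigma_u$ be a sum of at most $L$ segments equivalent to the path of $S'$ from the root to $u$. For an oriented edge $uv$ put
$$C_{uv}:=\sigma_u+uv-\sigma_v\in\mathcal C.$$
If $uv$ belongs to $S'$, then $C_{uv}$ is equivalent to zero and gets an entry in the first round.

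The edges outside $S'$ form a spanning tree of the planar dual of $H$. Root it at the outer face. Let $\Delta$ be a triangle with corners $u,v,s$ in counterclockwise order, where $uv$ leads to the parent of $\Delta$. Then
$$C_{uv}=\partial\Delta+C_{sv}+C_{us}.$$
Each of $sv$ and $us$ either belongs to $S'$ or is the counterclockwise parent edge of a child of $\Delta$. The triangle is proper by Lemma 3.3, and $\partial\Delta+C_{sv}\in\mathcal C$. Thus $C_{uv}$ is derived from $C_{sv}$ and $C_{us}$ in two rounds.

Working from the leaves of the dual tree, we derive $C_{uv}$ for all counterclockwise rim edges. We then add these in order. Every partial sum consists of at most $2L+1$ segments, and the total is $R$. There are at most $2\nu$ triangles and $\nu$ rim edges, so $6\nu$ rounds suffice.

The chain produced by this derivation is $[\psi]+z$, where $z$ consists of flat triangles and $\partial z=0$. By induction over the derivation, the stored chain $y(R)$ costs no more. For every integer $i$, the chain $[\psi]+iz$ is a signed assignment, so its cost is nonnegative by Theorem 3.5. This forces $c(z)=0$. Hence $c(y(R))\le c(\psi)$. ∎

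To bound the radius we grow spanning trees in stages. An *edge stage* attaches every cell adjacent to the current tree by one edge. For a set $D$ of oriented edges of $H$, a *$D$-stage* adds arcs of $D$ leaving the current tree as long as there are any. On a path from the root, the edges added in one $D$-stage form a directed path of $D$.

A *class stage* for $\psi$ is the $D$-stage in which $D$ contains both orientations of all edges inside classes of $\psi$. A path inside a class is marked by $\varphi_\omega$, for any leaf $\omega$ in the branch of its pointer. So an edge stage or a class stage adds at most one segment to each path from the root.

**Lemma 4.2** *Every clean assignment has radius $O(d)$, relative to any $\varphi$.*

**Proof.** Root $T$ anywhere; its height is at most $2d$. Let $Q$ be a class with base $t$ that contains no rim cell. We claim that at most two steps between adjacent classes lead from $Q$ to a class whose base is a child of $t$.

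Suppose one step does not suffice. Since $Q$ is anchored, its pointer is the parent of $t$. By (2), applied to the branch consisting of $t$ and its descendants, $Q$ is adjacent to another class with base $t$. The pointer of that class is a child of $t$, and that class is anchored. This proves the claim.

Thus every class is within $4d$ steps of a class meeting the rim. Start with the rim minus one edge and alternate class stages and edge stages. After $O(d)$ stages the tree is spanning. ∎

By Lemmas 3.1 and 3.2 some clean assignment has cost $\mathrm{opt}$. Theorem 4.1 and Lemma 4.2 therefore solve Problem 2.1 in time $n^{O(d)}$.

## 5 An Approximation Scheme

For unbounded density we use Theorem 4.1 as an improvement step. We show that a clean assignment far from the optimum can be improved by one of small radius.

Let a family of paths in $H$, called *links*, contain all single edges and be closed under subpaths and reversal. Let $\rho(u,v)$ be the least number of links whose concatenation joins $u$ to $v$.

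**Lemma 5.1** *For every integer $m\ge1$ there is a random partition of the cells into parts of $\rho$-diameter less than $22m$ such that each ball of $\rho$-radius 2 lies in a single part with probability at least $1-8/m$.*

**Proof.** Let $\lambda$ be the $\rho$-distance from a fixed cell. Cut its values into intervals of $m$ consecutive integers, with a uniformly random offset. Take the components of the subgraphs induced by these intervals. In each component $A$, let $\lambda_A$ be the distance from a fixed cell of $A$, using only links inside $A$. Cut again in the same way. The resulting components are the parts.

A ball of radius 2 contains the links that join its cells to its centre in at most two steps. So it is connected, and as long as it is intact it meets at most five consecutive levels. Each of the two rounds therefore cuts it with probability at most $4/m$.

Suppose a part $K\subseteq A$ has diameter at least $22m$. Since $K$ is connected, it contains cells $v_1,v_2,v_3$ at mutual distance at least $11m$. Let the intervals defining $A$ and $K$ start at $\alpha$ and $\beta$. Then $\alpha>0$ and $\beta\ge4m$, since otherwise $K$ would have diameter less than $10m$. The sets
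$$K,\qquad O:=\{u:\lambda(u)<\alpha\},\qquad O':=\{u\in A:\lambda_A(u)\le\beta-4m\}$$
are nonempty, connected and disjoint. Here and below we use that, in a shortest sequence of links to a root, a link from level $i$ to level $i-1$ stays in these two levels.

Follow a shortest sequence of links in $A$ from $v_j$ to the root of $A$. Let $u_j$ be the end of a link in this sequence with $\lambda_A(u_j)=\beta-2m$. Going back from $u_j$ reaches $K$ and avoids $O\cup O'$. Going on reaches $O'$ within $2m$ links and avoids $K\cup O$.

A third walk from $u_j$ follows a shortest sequence of links to the root of $H$. It reaches $O$ within $m$ links and stays in $A$ until then. Its $\lambda_A$-values thus lie between $\beta-3m$ and $\beta-m$, so it avoids $K\cup O'$.

Stop the three walks just before they first enter $K$, $O'$ and $O$, and let $X_j$ be their union. This set is connected, disjoint from these three sets and adjacent to each of them. It lies within distance $5m$ of $v_j$, so $X_1,X_2,X_3$ are disjoint. We have found a $K_{3,3}$ minor of $H$, contradicting planarity. ∎

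**Lemma 5.2** *Let $m>16$ be an integer, let $\varphi$ be clean, and suppose that $\theta:=(1-16/m)\,c(\varphi)-\mathrm{opt}$ is positive. Then there is a clean assignment $\psi$ of radius $O(m)$ relative to $\varphi$ with $c(\psi)\le c(\varphi)-\theta/\nu$.*

**Proof.** Let $\varphi^*$ be an optimal assignment. Define a digraph $D$ on the cells as follows.

- A level edge is included in both orientations if both $\varphi$ and $\varphi^*$ are constant on it.
- A contact $uv$ is included as an arc from $u$ to $v$ if $u$ does not point to $v$ under $\varphi$.

As links we take the single edges, the directed paths of $D$ and their reversals. Apply Lemma 5.1.

*An improving part.* For a part $K$, let $M_K$ consist of the cells $v\in K$ such that every cell from which $v$ is reachable in $D$ lies in $K$. No arc of $D$ enters $M_K$. Let $\varphi_K$ agree with $\varphi^*$ on $M_K$ and with $\varphi$ elsewhere. This is an assignment: if a contact $uv$ has $v\in M_K$ and $u\notin M_K$, then $u$ points to $v$ under $\varphi$.

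An edge paid by $\varphi_K$ is paid by $\varphi$ or $\varphi^*$. This is immediate unless it is a white level edge with exactly one end in $M_K$. Such an edge is not in $D$, so it is paid by one of the two.

Let $c_{uv}$ and $c^*_{uv}$ be the costs of an edge under $\varphi$ and $\varphi^*$, and consider its contribution to $\sum_K(c(\varphi_K)-c(\varphi))$. If the ball of radius 2 around $u$ lies in one part $K$, then $u,v\in M_K$ and the contribution is $c^*_{uv}-c_{uv}$. Otherwise at most two parts contribute, each at most $c^*_{uv}$. The expected sum is therefore at most
$$\mathrm{opt}-c(\varphi)+\tfrac8m\big(\mathrm{opt}+c(\varphi)\big)\le-\theta .$$
So some part $K$ of some partition satisfies $c(\varphi_K)\le c(\varphi)-\theta/\nu$. Let $\psi$ be obtained from $\varphi_K$ by Lemma 3.2. It remains to bound its radius.

*Directed paths.* We claim that a directed path of $D$, marked by $\psi$, is equivalent to a sum of at most five segments. Divide the path into maximal runs with constant bases $t_0,\dots,t_l$. Each run lies entirely inside or entirely outside $M_K$. Hence $\varphi$, $\varphi_K$ and $\psi$ are constant on it.

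Under $\varphi$, the contact entering run $i$ forces its pointer to be $t_{i-1}$, while the contact leaving it shows that its pointer is not $t_{i+1}$. So $t_{i-1}\ne t_{i+1}$, and $t_0,\dots,t_l$ is a path in $T$.

Let $i$ be the first run whose pointer under $\psi$ is not $t_{i+1}$, with $i=l$ if there is none. By the contact rule and induction, each later run $j$ has pointer $t_{j-1}$. The runs before $i$, run $i$ itself, and the runs after $i$ thus form at most three paths, each marked by some $\varphi_\omega$. Together with the two edges between them, this proves the claim.

*The spanning tree.* Start at a cell of $K$. An edge stage, a $D$-stage and a stage for the reverse of $D$ together attach every cell within one link of the current tree. After $22m$ repetitions the tree contains $K$.

A cell where $\psi\ne\varphi$ lies in $M_K$ or in an unanchored class of $\varphi_K$. Such a class meets or is adjacent to $M_K$, since otherwise it would be an unanchored class of $\varphi$. It is contained in a class of $\psi$. After one edge stage and one class stage for $\psi$, the tree therefore contains all cells where $\psi\ne\varphi$.

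Perform one more edge stage. Then perform a stage for both orientations of those edges of $S$ at whose ends $\psi$ and $\varphi$ agree. Following $S$ from any remaining cell towards the root shows that all cells are now attached. The paths of the last stage are segments. There are $O(m)$ stages, each contributing at most five segments. ∎

Finally, we turn to edge disjoint trees.

**Lemma 5.3** *The edge disjoint version of Problem 2.1 reduces in polynomial time to the vertex disjoint version, preserving the density, the optimum value and approximation ratios.*

**Proof.** Replace each vertex of degree $q\ge4$ by $q$ concentric cycles of length $q$ joined by $q$ radial paths. Attach its old edges in order to the outermost cycle, and give the new edges length zero. Call the resulting graph $G'$. A vertex disjoint packing in $G'$ contracts to edge disjoint connected subgraphs of $G$ with the same total length.

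Conversely, let $P$ be the edge set of an edge disjoint packing in $G$. In $G'$ put $\ell_{FF'}:=0$ if $F$ and $F'$ are the two sides of an old edge outside $P$. Put $\ell_{FF'}:=2$ for all other pairs of distinct neighbours. We show that $\ell$ is feasible for (LP).

Consider a sequence of neighbouring faces between two boundary faces. Suppose it passes from an old face to an old face in $s$ steps through the new faces at one vertex. Either it visits the central face, so that $s\ge q$, or each step changes the sector by at most one. In both cases we can replace this passage by crossing at most $s$ old edges. Moreover, distinct old faces that are neighbours in $G'$ are the two sides of an old edge.

We obtain a curve that crosses only edges of $G$, and the original $\ell$-length is at least twice its number of crossings with $P$. The curve crosses a different edge of $P$ for each net separating its ends. So $\ell$ is feasible.

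Now give length 1 to the old edges outside $P$ and length 0 to all other edges of $G'$. Then (LP) has value zero. By Lemmas 2.3 and 3.1, $G'$ has a vertex disjoint packing that uses no old edge outside $P$. Its length in the original weights is at most that of $P$. ∎

Together, the results of Sections 2 to 5 give our main theorem.

**Theorem 5.4** *Let $G$ be a plane graph of size $n$ with nonnegative rational edge lengths, and let noncrossing nets of density $d$ be given on its outer face. For vertex disjoint as well as for edge disjoint trees, there are deterministic algorithms that either report correctly that no packing exists or compute*

(a) *a packing of minimum length in time $n^{O(d)}$;*

(b) *for given $0<\varepsilon\le1$, a packing of length at most $(1+\varepsilon)\,\mathrm{opt}$ in time $n^{O(1/\varepsilon)}$.*

*Both bounds hold up to a factor polynomial in the encoding length. The exponent in (b) does not depend on the number, sizes or density of the nets.*

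**Proof.** By Lemma 5.3 it suffices to treat vertex disjoint trees. Lemmas 2.2, 2.3 and 3.1 decide feasibility, and (a) was proved in Section 4.

For (b), put $m:=\lceil64/\varepsilon\rceil$ and
$$\tau:=\frac{\mathrm{opt}}{1-16/m}\le(1+\varepsilon/2)\,\mathrm{opt}.$$
Start with the assignment of cost at most $2\,\mathrm{opt}$ from Lemma 3.1. Repeatedly clean the current assignment and apply Theorem 4.1 with the radius $L=O(m)$ of Lemma 5.2.

The cost never increases. By Lemma 5.2, a positive excess over $\tau$ is multiplied in each iteration by at most $1-(1-16/m)/\nu\le1-1/(2\nu)$. The initial excess is at most $\mathrm{opt}$. After $\lceil2\nu\ln(2/\varepsilon)\rceil$ iterations it is at most $\varepsilon\,\mathrm{opt}/2$. Lemma 3.1 converts the last assignment into the required packing. ∎

## Final Remarks

The exponents of our algorithms are large, and we make no claim to practical efficiency. We also prove no lower bounds. Is there an approximation scheme whose exponent does not depend on $\varepsilon$? Can Theorem 5.4 be extended to terminals on a fixed number of faces? Lemma 3.4 uses the single rim, so an extension would have to start there.

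The labelling $g$ depends on the edge lengths. Our method therefore does not give a linear description of the packing polytope like the one found in [8] for wheels. It would be interesting to know whether a single linear program of size $n^{O(1/\varepsilon)}$ approximates this polytope within $1+\varepsilon$ for all nonnegative lengths at once.
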